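# The cost of two-variable working sets in linear reformulations of SVM+

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pechyony et al. [11] showed that the dual of SVM+, a method for learning using privileged information, can be solved by updating at most three variables at a time. For the ordinary SVM two variables are enough. Since working sets depend on the coordinates in which a problem is written, one may hope to remove the third variable by rewriting SVM+ with auxiliary variables.

We determine the price of doing so. Suppose there are $n$ examples, $n_+\ge2$ positive and $n_-\ge2$ negative. We consider linear reformulations chosen independently of the feature vectors, and require that every feasible point with value below a fixed fraction of the optimum can be improved by changing $q$ variables. The least number of variables is $\Theta(nn_+n_-)$ for $q=1$, $\Theta(n_+n_-)$ for $q=2$, and $\Theta(n)$ for $q\ge3$. The case $q=2$ rests on a new extremal bound for planes spanned by pairs of vectors. If the reformulation has only bounds and linear equalities, and pair updates generate all its feasible directions, the minimum is exactly $n_+n_-+n$. Linearity is essential: after a rescaling, a two-variable method with $2n$ variables solves SVM+ to any positive tolerance in finitely many steps.

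## 1 Introduction

In *Learning Using Privileged Information* [15], a training example has a label $y_l\in\{-1,1\}$, a feature vector $\mathbf z_l$, and a second feature vector $\mathbf z_l^*$ that is unavailable at test time. Given hyperparameters $C,\gamma>0$, the SVM+ classifier is obtained from the dual problem

$$(1.1)\qquad \max_{\alpha,\beta}\ \sum_{l=1}^n\alpha_l-\frac12\Big\|\sum_{l=1}^n y_l\alpha_l\mathbf z_l\Big\|^2-\frac1{2\gamma}\Big\|\sum_{l=1}^n(\alpha_l+\beta_l-C)\mathbf z_l^*\Big\|^2$$

$$(1.2)\qquad \text{s.t.}\quad \sum_{l=1}^n y_l\alpha_l=0,\qquad \sum_{l=1}^n(\alpha_l+\beta_l)=nC,\qquad \alpha,\beta\ge0 .$$

The ordinary SVM dual has one equality constraint, and Platt's SMO algorithm [12] solves it with working sets of two variables. Pechyony et al. [11] found that the irreducible working sets of (1.2) have two or three variables, and built their *alternating SMO* (aSMO) on them. More generally, working sets with one more variable than the number of equalities suffice for convex quadratic programs with bounds [9]. Later work [8, 16] reduced variants of SVM+ to problems that two-variable SMO can solve, but these variants use a squared loss and so define a different classifier.

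In this paper we ask whether the working sets of [11] can be made smaller without changing the problem. As in the theory of extended formulations [17], we allow $(\alpha,\beta)$ to be an affine function of $N$ new variables. This function may depend on the labels and hyperparameters, but not on the feature vectors. We ask only that a point which cannot be improved by changing $q$ new variables has at least an $\varepsilon$ fraction of the optimal value. Table 1 gives the least possible $N$.

Table 1: Least number of variables, for fixed $\varepsilon\in(0,1]$ and $n_+,n_-\ge2$

| | $q=1$ | $q=2$ | $q\ge3$ |
|---|---|---|---|
| a step changes $q$ variables | $\Theta(nn_+n_-)$ | $\Theta(n_+n_-)$ | $\Theta(n)$ |
| a step may also rescale $(\alpha,\beta)$ | $\Theta(n_+n_-)$ | $\Theta(n)$ | $\Theta(n)$ |

The first row shows how far [11] can be improved by linear means. For balanced classes and large $n$, every two-variable method of this kind with $o(n^2)$ variables has, on some training set, a stalling point below one percent of the optimum. This happens already with scalar features and linear kernels. The second row shows that a single nonlinear operation saves exactly one variable.

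The difficult entry is $q=2$ in the first row. For balanced classes aSMO uses $\Theta(n^3)$ directions, and $N$ variables give $O(N^2)$ pairs, so direct counting yields only $N=\Omega(n^{3/2})$. The closest earlier result that we know is due to Rashtchian and Raynaud [13, Theorem 3]. It implies that $N=m^{O(1)}$ binary vectors of length $m$ contain $O(m^tN\log N)$ pairs at Hamming distance at most $2t+1$. This gives $N=\Omega(n^2/\log n)$ when each of the required supports is the difference set of two binary vectors. We must allow real vectors, arbitrary coefficients, and directions that only roughly resemble those of aSMO. In this generality we bound the number of distinct supports by $O(m^tN)$, which is tight. We know of no earlier lower bound for reformulations of SVM+.

Sec. 2 defines the model, and Sec. 3 collects the upper bounds. We prove the extremal bound in Sec. 4 and complete Table 1 in Sec. 5. In Sec. 6 we find the exact minimum for reformulations with bounds and equalities. Sec. 7 turns rescaling into an SMO algorithm, and Sec. 8 lists open questions.

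## 2 Definitions

We fix the labels, with $n_+,n_-\ge2$. Divide the variables and the objective of (1.1) by $nC$, and absorb the factors $\sqrt{nC}$ and $\sqrt{nC/\gamma}$ into $\mathbf z_l$ and $\mathbf z_l^*$. This removes $C$ and $\gamma$, so our results hold for all their values. Write $\mathbf x=(\alpha,\beta)\in\mathbb R^{2n}$, let $s(\mathbf x)$ be the sum of its coordinates, and let $\bar{\mathbf z}^*$ be the mean of the $\mathbf z_l^*$. The problem is to maximize

$$(2.3)\qquad D(\mathbf x)=\sum_l\alpha_l-\tfrac12\|\mathbf w\|^2-\tfrac12\|\mathbf w^*\|^2,$$

where $\mathbf w=\sum_l y_l\alpha_l\mathbf z_l$ and $\mathbf w^*=\sum_l(\alpha_l+\beta_l)(\mathbf z_l^*-\bar{\mathbf z}^*)$, over

$$\mathcal F=\Big\{\mathbf x\ge0:\ \sum_l y_l\alpha_l=0,\ s(\mathbf x)=1\Big\}.$$

The maximum $D^*$ satisfies $0<D^*\le1$. Let $\mathbf e_l$ and $\mathbf f_l$ be the unit vectors of $\alpha_l$ and $\beta_l$. The polytope $\mathcal F$ has $n_+n_-+n$ vertices, namely the points $(\mathbf e_i+\mathbf e_j)/2$ with $y_i=1$, $y_j=-1$, and the points $\mathbf f_k$.

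We call $\mathbf u$ an *improvement* at $\mathbf x\in\mathcal F$ if $\mathbf x+\mathbf u\in\mathcal F$ and $D(\mathbf x+\mathbf u)>D(\mathbf x)$. Since $D$ is concave and $s(\mathbf u)=0$, every improvement satisfies

$$(2.4)\qquad \sum_{l=1}^n u_l\,(1-y_l\mathbf w\cdot\mathbf z_l-\mathbf w^*\cdot\mathbf z_l^*)-\sum_{l=1}^n u_{n+l}\,\mathbf w^*\cdot\mathbf z_l^*>0 .$$

DEFINITION 2.1. A *dictionary* is a finite subset of $\mathbb R^{2n}$, whose elements are called *atoms*. A *$q$-step* is a linear combination of at most $q$ atoms. A *rescaled $q$-step* at $\mathbf x$ is a linear combination of $\mathbf x$ and at most $q$ atoms.

DEFINITION 2.2. Let $0<\varepsilon\le1$. We denote by $N_q(\varepsilon)$ the least size of a dictionary such that, for every choice of feature vectors, some $q$-step is an improvement at each $\mathbf x\in\mathcal F$ with $D(\mathbf x)<\varepsilon D^*$. We define $\tilde N_q(\varepsilon)$ in the same way with rescaled $q$-steps.

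Lower bounds on $N_q$ apply to linear reformulations with arbitrary constraints. Indeed, let $Q\subseteq\mathbb R^N$ be any set, and let $\pi$ be an affine map, independent of the feature vectors, with $\pi(Q)=\mathcal F$. Let the objective $\Phi$ on $Q$ satisfy $\max\{\Phi(\mathbf v):\pi(\mathbf v)=\mathbf x\}=D(\mathbf x)$, as $\Phi=D\circ\pi$ does. Take the columns of the linear part of $\pi$ as atoms. If no $q$-step is an improvement at $\mathbf x$, then a best preimage of $\mathbf x$ cannot be improved by changing $q$ coordinates.

DEFINITION 2.3. A set $T\subseteq\{1,\dots,m\}$ is *$\theta$-heavy* in a subspace $W\subseteq\mathbb R^m$ if some $\mathbf u\in W$ with $\|\mathbf u\|_2=1$ has $|u_l|\ge\theta$ for all $l\in T$.

## 3 Review of feasible directions

The upper bounds come from three known families of directions: those of Frank and Wolfe [3], the vertex exchanges of Mitchell et al. [10], and the directions of aSMO [11].

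Suppose that $\mathbf x\in\mathcal F$ is not optimal, and let $\mathbf g=\nabla D(\mathbf x)$. By concavity, some vertex $\mathbf p$ has $\mathbf g^T\mathbf p>\mathbf g^T\mathbf x$. Write $\mathbf x$ as a convex combination of vertices with positive weights. One of them, $\mathbf p'$, has $\mathbf g^T\mathbf p'\le\mathbf g^T\mathbf x$. Small positive multiples of $\mathbf p-\mathbf x$ and of $\mathbf p-\mathbf p'$ are then improvements.

Hence the vertices form a dictionary that suffices both for 2-steps and for rescaled 1-steps. Since $\mathbf p$ has at most two nonzero coordinates, the unit vectors suffice for rescaled 2-steps.

The vector $\mathbf p-\mathbf p'$ has one of the forms

$$\mathbf f_k-\mathbf f_{k'},\qquad \pm\tfrac12(\mathbf e_i+\mathbf e_j-2\mathbf f_k),\qquad \tfrac12(\mathbf e_i-\mathbf e_{i'})+\tfrac12(\mathbf e_j-\mathbf e_{j'}),$$

where $y_i=y_{i'}=1$ and $y_j=y_{j'}=-1$. In the last case one of the two summands is itself a feasible ascent direction. We have arrived at the directions of aSMO. Each has at most three nonzero coordinates, and up to scaling there are at most $nn_+n_-+n^2\le2nn_+n_-$ of them. This proves the following.

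PROPOSITION 3.1. *For every $\varepsilon\in(0,1]$,*

$$N_1(\varepsilon)\le2nn_+n_-,\qquad N_2(\varepsilon),\ \tilde N_1(\varepsilon)\le n_+n_-+n,\qquad N_3(\varepsilon),\ \tilde N_2(\varepsilon)\le2n .$$

The same argument explains why the dictionary must not depend on the features. If an optimum $\mathbf p^*$ were known, we could use it in place of $\mathbf p$. The $2n$ atoms $\mathbf p^*-\mathbf e_l$ and $\mathbf p^*-\mathbf f_l$ would then suffice for 2-steps.

## 4 Counting heavy sets

For a subspace $W\subseteq\mathbb R^m$, let $H_\delta(W)$ be the set of coordinates $l$ such that $\{l\}$ is $\delta$-heavy in $W$. The largest $l$-th coordinate of a unit vector of $W$ equals the norm of the projection of the $l$-th basis vector on $W$. The squares of these norms add up to $\dim W$. Therefore

$$(4.5)\qquad |H_\delta(W)|\le\dim W/\delta^2 .$$

THEOREM 4.1. *Let $t\ge1$ and $0<\theta\le1$. For any $N$ vectors in $\mathbb R^m$, at most $Km^tN$ sets of size $2t+1$ are $\theta$-heavy in the span of at most two of the vectors. Here $K$ depends only on $t$ and $\theta$, and is polynomial in $1/\theta$ for fixed $t$.*

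The proof attaches to each vector a bounded number of *kernels*, in the spirit of the delta-system method [4]. A count of paths of length two, as in [7], shows that all but $O(m^tN)$ heavy sets contain a kernel of size $t$ of both their vectors. The one remaining coordinate is controlled by dimension. Dimension arguments for sumsets of vectors also appear in [2].

*Proof.* We call the given vectors atoms and put $r=2t+1$. All implied constants below have the dependence stated for $K$. The claim follows from (4.5) if $N=1$, and is trivial if $N>m^{t+1}$. So assume $2\le N\le m^{t+1}$.

For each set $T$ being counted, fix a unit vector $\mathbf u^T$ as in Definition 2.3. Fix also a representation of $\mathbf u^T$ as a combination of two distinct atoms, which we call the *ends* of $T$. For atoms $\mathbf a,\mathbf a'$, possibly equal, put

$$\Gamma(\mathbf a,\mathbf a')=H_{\theta/4}(\operatorname{span}\{\mathbf a,\mathbf a'\}).$$

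By (4.5) this set has at most $32/\theta^2$ elements. It contains every $T$ with ends $\mathbf a,\mathbf a'$. Hence

$$(4.6)\qquad \text{any two atoms are the ends of }O(1)\text{ sets.}$$

**Step 1: kernels.** Let $\mathbf b$ be an atom and $J$ a set of fewer than $t$ coordinates. List the sets $T\supseteq J$ having $\mathbf b$ as an end, in nonincreasing order of the absolute value of the coefficient of $\mathbf b$ in $\mathbf u^T$. The first $m^t$ sets, or all of them if there are fewer, are *leading* for $(\mathbf b,J)$.

A coordinate $l$ is *popular* for $(\mathbf b,J)$ if $|u^{T'}_l|>\theta/2$ for at least $m^t/(2r)$ leading sets $T'$. A unit vector has at most $4/\theta^2$ coordinates that large, so at most $8r/\theta^2$ coordinates are popular.

The kernels of $\mathbf b$ are defined recursively. The empty set is a kernel. If $J$ is a kernel with $|J|<t$ and $l\notin J$ is popular for $(\mathbf b,J)$, then $J\cup\{l\}$ is a kernel. Each atom has $O(1)$ kernels. We call $T$ *regular* if, for each of its two ends, it contains a kernel of that end of size $t$.

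**Step 2: irregular sets.** For each irregular $T$, choose an end $\mathbf b$ that has no kernel of size $t$ inside $T$. Let $J$ be a maximal kernel of $\mathbf b$ inside $T$. Then $|J|<t$, and no element of $T\setminus J$ is popular for $(\mathbf b,J)$.

There are $O(N)$ pairs consisting of an atom and one of its kernels. So only $O(m^tN)$ irregular sets are leading for their own pair $(\mathbf b,J)$.

Let $T$ be any other irregular set. Its pair $(\mathbf b,J)$ has exactly $m^t$ leading sets. Since $T\setminus J$ consists of at most $r$ unpopular coordinates, at least $m^t/2$ leading sets $T'$ satisfy

$$|u^{T'}_l|\le\theta/2\quad\text{for all }l\in T\setminus J .$$

We call them the *partners* of $T$.

Let $T'$ be a partner, and let $\mathbf a$ and $\mathbf a'$ be the ends of $T$ and $T'$ other than $\mathbf b$. Because $T'$ precedes $T$ in the list, we can cancel $\mathbf b$ with a multiplier $|\rho|\le1$:

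$$\mathbf v=\mathbf u^T-\rho\,\mathbf u^{T'}\in\operatorname{span}\{\mathbf a,\mathbf a'\}.$$

Now $\|\mathbf v\|_2\le2$, and $|v_l|\ge\theta/2$ on $T\setminus J$. Thus $T\setminus J\subseteq\Gamma(\mathbf a,\mathbf a')$.

We count the pairs $(T,T')$. There are at most $N^2$ choices of $(\mathbf a,\mathbf a')$. Given these, there are $O(m^{t-1})$ choices of $J$ and $O(1)$ choices of $T\setminus J$. The set $T$ determines $\mathbf b$, and then (4.6) leaves $O(1)$ choices of $T'$. Each $T$ has at least $m^t/2$ partners, so the number of sets $T$ is

$$O(N^2m^{t-1}/m^t)=O(N^2/m)=O(m^tN).$$

**Step 3: regular sets.** For each regular $T$, choose kernels $J,J'\subseteq T$ of size $t$, one for each end.

*Case 1: $J$ and $J'$ share a coordinate $l$.* Let $U_l$ be the set of atoms that have $l$ in some kernel, so that $\sum_l|U_l|=O(N)$. Both ends of $T$ lie in $U_l$. For a given $l$, the number of such sets is $O(|U_l|^2)$ by (4.6). It is also at most $m^{2t}$, since they all contain $l$. The smaller of these bounds is at most their geometric mean, which is $O(m^t|U_l|)$. Summing over $l$ gives $O(m^tN)$.

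*Case 2: $J$ and $J'$ are disjoint.* Then $T=J\cup J'\cup\{l\}$ for some $l$. Let $V_J$ be the set of atoms that have $J$ as a kernel, so that $\sum_J|V_J|=O(N)$. The vector $\mathbf u^T$ lies in the span of $V_J\cup V_{J'}$. By (4.5), given $J$ and $J'$ there are at most $(|V_J|+|V_{J'}|)/\theta^2$ choices of $l$. Summing over $J$ and $J'$ gives at most

$$2\theta^{-2}m^t\sum_J|V_J|=O(m^tN).\qquad\blacksquare$$

Every binary vector of weight $2t+1$ is a sum of binary vectors of weights $t$ and $t+1$. So Theorem 4.1 is tight, in the following sense.

COROLLARY 4.1. *For fixed $t\ge1$, the smallest subset of $\mathbb R^m$ whose pairwise spans contain all binary vectors of weight $2t+1$ has size $\Theta(m^{t+1})$.*

## 5 Lower bounds for SVM+

The objective (2.3) is not an arbitrary concave function, since its linear part is fixed. To apply Theorem 4.1 we need actual training sets on which all improvements are concentrated on prescribed coordinates. We construct two families with scalar features. Throughout this section $\eta=\varepsilon/4$, $y_i=1$ and $y_j=-1$.

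LEMMA 5.1. *Let $n\ge8/\eta$ and $k\notin\{i,j\}$. There are scalar features and a point $\mathbf x\in\mathcal F$ with $D(\mathbf x)<\varepsilon D^*$ such that every improvement $\mathbf u$ at $\mathbf x$ satisfies*

$$|u_i|,\ |u_j|,\ |u_{n+k}|\ \ge\ \frac{\eta^2}{68}\,\|\mathbf u\|_2 .$$

*Proof.* Set $z_i=1$, $z_j=-1$, and $z_l=3y_l/\eta$ for all other $l$. Set $z_i^*=z_j^*=1$, $z_k^*=0$, and $z_l^*=\eta/4$ for all other $l$. Then $0<\bar z^*\le2/n+\eta/4\le\eta/2$. Take

$$\mathbf x=\tfrac\eta2(\mathbf e_i+\mathbf e_j)+(1-\eta)\mathbf f_k .$$

At this point $w=\eta$, $w^*=\eta-\bar z^*\in[\eta/2,\eta]$, and $D(\mathbf x)<\eta$. At the point $\frac14(\mathbf e_i+\mathbf e_j)+\frac12\mathbf f_k$ the objective is at least $\frac12-\frac18-\frac18=\frac14$. Hence $D(\mathbf x)<\varepsilon D^*$.

Let $\mathbf u$ be an improvement at $\mathbf x$. All its coordinates other than $u_i,u_j,u_{n+k}$ are nonnegative. With $l$ ranging over $1,\dots,n$, put

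$$S=u_i+u_j,\qquad P=\sum_{l\ne i,j}u_l,\qquad R=\sum_{l\ne k}u_{n+l}.$$

In (2.4), both $u_i$ and $u_j$ have the coefficient $1-\eta-w^*\in(0,1)$. Every term of $P$ has a coefficient at most $-2$, every term of $R$ has a coefficient at most $-\eta^2/8$, and $u_{n+k}$ has coefficient $0$. Therefore $S>0$, $P<S/2$ and $R<8S/\eta^2$.

The constraint $\sum_l y_lu_l=0$ gives $|u_i-u_j|\le P$, so $u_i,u_j\ge S/4$. The constraint $s(\mathbf u)=0$ gives $|u_{n+k}|=S+P+R\ge S$. Finally,

$$\|\mathbf u\|_2\le\|\mathbf u\|_1=2(S+P+R)\le(3+16/\eta^2)S\le17S/\eta^2.\qquad\blacksquare$$

LEMMA 5.2. *Let $h\notin\{i,j\}$ and $\mathbf x=\frac\eta2(\mathbf e_i+\mathbf e_j)+(1-\eta)\mathbf f_1$. There are scalar features for which $D(\mathbf x)<\varepsilon D^*$ and every improvement $\mathbf u$ at $\mathbf x$ satisfies*

$$(5.7)\qquad u_h>3P,\qquad\text{where }P=\sum_{l\le n,\ l\notin\{i,j,h\}}|u_l| .$$

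*Proof.* Let all $z_l^*$ be zero, and let $c=\eta^{-1/2}$. Choose $y_lz_l$ to be $c$ for $l\in\{i,j\}$, $-c$ for $l=h$, and $7c$ otherwise. Then $w=\eta c$ and $D(\mathbf x)=\eta/2$.

One of $i,j$ has the label opposite to $y_h$. The vertex formed by it and $h$ has $w=0$, so $D^*=1$. Inequality (2.4) reads $2u_h-6\sum_{l\notin\{i,j,h\}}u_l>0$, and the terms of this sum are nonnegative by feasibility. $\blacksquare$

THEOREM 5.1. *Fix $\varepsilon\in(0,1]$. Uniformly over all labels with $n_+,n_-\ge2$,*

$$N_1(\varepsilon)=\Theta(nn_+n_-),\qquad N_2(\varepsilon)=\Theta(n_+n_-),\qquad N_q(\varepsilon)=\Theta(n)\quad(q\ge3),$$

$$\tilde N_1(\varepsilon)=\Theta(n_+n_-),\qquad \tilde N_q(\varepsilon)=\Theta(n)\quad(q\ge2).$$

*The lower bounds hold even if only scalar features are allowed. Their constants are at least a fixed power of $\varepsilon/2$.*

*Proof.* The upper bounds are in Proposition 3.1. We prove the lower bounds in three parts.

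**The linear bounds.** Fix $i$ and $j$. For each $h\notin\{i,j\}$, take a rescaled $q$-step that is an improvement in Lemma 5.2. Restrict these $n-2$ vectors to the $\alpha$-coordinates outside $\{i,j\}$. By (5.7) they form a strictly diagonally dominant matrix, so they are linearly independent. The point $\mathbf x$ vanishes on these coordinates, so the restricted vectors lie in the span of the restricted atoms. Thus $N_q\ge\tilde N_q\ge n-2$ for every $q$.

**The bounds on $N_1$ and $N_2$.** If $n<32/\varepsilon$, they follow from the bound just proved. Otherwise apply Lemma 5.1 with $\theta=\eta^2/68$. Each of the $n_+n_-(n-2)$ triples $\{i,j,n+k\}$ must be $\theta$-heavy in the span of at most $q$ atoms.

By (4.5), a single atom accounts for at most $\theta^{-6}$ triples. Hence $N_1\ge\theta^6n_+n_-(n-2)$. For $q=2$, Theorem 4.1 with $t=1$ and $m=2n$ gives

$$n_+n_-(n-2)\le2KnN_2 .$$

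Since $n\ge4$, we obtain $N_2\ge n_+n_-/(4K)$.

**The bound on $\tilde N_1$.** Take a dictionary of size $\tilde N_1$ as in Definition 2.2. For each atom, select three $\alpha$-coordinates of largest absolute value and join them pairwise. This defines a graph on $\{1,\dots,n\}$ with at most $3\tilde N_1$ edges.

Given $i,j,h$, some vector $\mathbf u=\lambda\mathbf a+\mu\mathbf x$, with $\mathbf a$ an atom, is an improvement in Lemma 5.2. The vector $\mathbf v=\lambda\mathbf a$ agrees with $\mathbf u$ on the $\alpha$-coordinates outside $\{i,j\}$, so $\lambda\ne0$. It also satisfies $\sum_{l\le n}y_lv_l=0$. By (5.7),

$$|v_i|+|v_j|\ge v_h-P>2P .$$

So $|v_h|$ and one of $|v_i|,|v_j|$ strictly exceed every $|v_l|$ with $l\le n$, $l\notin\{i,j,h\}$. It follows that $h$ is adjacent to $i$ or to $j$.

This holds for all admissible $i$ and $j$. Hence each $h$ is adjacent to all positive examples other than itself, or to all negative examples other than itself. Its degree is at least $\min(n_+,n_-)/2$. Summing degrees gives $6\tilde N_1\ge n\min(n_+,n_-)/2\ge n_+n_-/2$. $\blacksquare$

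## 6 Exact size of standard reformulations

SMO implementations work on domains given by bounds and linear equalities. For such domains we can find the minimum exactly.

DEFINITION 6.1. A *standard pair reformulation* of size $N$ consists of a set

$$Q=\{\mathbf v\in\mathbb R^N:\ E\mathbf v=\mathbf d,\ L_a\le v_a\le U_a\text{ for all }a\}$$

and an affine map $\pi$ with $\pi(Q)=\mathcal F$. The bounds may be infinite. We require that, at every point of $Q$, every feasible direction is a sum of feasible directions with at most two nonzero coordinates.

The last condition is the witness property of Bordes et al. [1], on which the convergence result of [11] rests. It holds whenever each variable occurs in at most one equality, as in the duals of SVM, weighted SVM and one-class SVM.

THEOREM 6.1. *If $n_+,n_-\ge2$, the least size of a standard pair reformulation of $\mathcal F$ is $n_+n_-+n$.*

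*Proof.* The simplex of convex weights on the vertices of $\mathcal F$ attains this size. Now let $(Q,\pi)$ be any standard pair reformulation. We delete the variables that are constant on $Q$, so that $L_a<U_a$ for all $a$.

**Step 1: $Q$ is a product.** Let $W$ be the direction space of the affine hull of $Q$. At a relative interior point the feasible directions are exactly $W$. So $W$ is spanned by vectors with at most two nonzero coordinates.

Join two variables if they form the support of a vector in $W$. Then $W$ is a direct sum of spaces $W_B\subseteq\mathbb R^B$ over the connected components $B$. The vectors along a spanning tree of $B$ span a hyperplane whose normal has no zero entry. Thus $W_B$ is this hyperplane or all of $\mathbb R^B$.

The set $Q$ is the intersection of its affine hull with the box. After multiplying the variables by nonzero constants, it is therefore a product of intervals and *slices*. A slice is the intersection of a box with a hyperplane $\sum_av_a=\mathrm{const}$, and has that hyperplane as its affine hull.

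**Step 2: one factor suffices.** This is the classical indecomposability of pyramids, and we give the short argument. Write $\pi=\sum_\nu\pi_\nu$, with one affine map for each factor $Q_\nu$, and put $\mathcal F_\nu=\pi_\nu(Q_\nu)$. Every coordinate has minimum zero on $\mathcal F=\sum_\nu\mathcal F_\nu$. We may therefore shift the maps so that every coordinate has minimum zero on each $\mathcal F_\nu$.

The linear map $A\mathbf x=(\sum_ly_l\alpha_l,\ s(\mathbf x))$ is constant on $\mathcal F$, and hence on each $\mathcal F_\nu$. Write $\mathbf f_1$ as a sum of points of the sets $\mathcal F_\nu$. These points are nonnegative, so they equal $\rho_\nu\mathbf f_1$ with $\rho_\nu\ge0$ and $\sum_\nu\rho_\nu=1$. Thus $A=(0,\rho_\nu)$ on $\mathcal F_\nu$, which gives $\mathcal F_\nu\subseteq\rho_\nu\mathcal F$.

Every vertex $\mathbf p$ of $\mathcal F$ is now a sum $\sum_\nu\rho_\nu\mathbf p_\nu$ with $\mathbf p_\nu\in\mathcal F$ and $\rho_\nu\mathbf p_\nu\in\mathcal F_\nu$. Since $\mathbf p$ is extreme, $\mathbf p_\nu=\mathbf p$ whenever $\rho_\nu>0$. For such a $\nu$ we get $\mathcal F_\nu=\rho_\nu\mathcal F$, and we replace $(Q,\pi)$ by $(Q_\nu,\pi_\nu/\rho_\nu)$. This factor is a slice, because $\dim\mathcal F>1$.

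**Step 3: each vertex needs a variable.** Write $\pi(\mathbf v)=\pi_0+\sum_av_a\mathbf p_a$. Since $A\circ\pi$ is constant on the hyperplane, $A\mathbf p_a$ does not depend on $a$.

For each coordinate $l\le2n$, the minimum of $\pi(\mathbf v)_l$ over $Q$ is zero. Let $c_l$ be an optimal multiplier of the equality in this linear program. By complementary slackness, for all $\mathbf v\in Q$,

$$(6.8)\qquad \pi(\mathbf v)_l=\sum_{a:\,p_{al}>c_l}(p_{al}-c_l)(v_a-L_a)+\sum_{a:\,p_{al}<c_l}(c_l-p_{al})(U_a-v_a),$$

and all bounds appearing here are finite.

Any two coordinates $l,l'$ vanish together at some vertex $\mathbf f_k$. If $p_{al}>c_l$ and $p_{al'}<c_{l'}$, then (6.8) forces $L_a=v_a=U_a$ at a preimage of that vertex, which is impossible. So each vector $\mathbf p_a-\mathbf c$ is nonnegative or nonpositive.

These vectors all have the same coordinate sum. The sum is nonzero, since otherwise $\pi$ would vanish on $Q$. Replacing $\mathbf v$ by $-\mathbf v$ if necessary, we may assume that they are all nonnegative and nonzero. Then (6.8) becomes

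$$\pi(\mathbf v)=\sum_a(v_a-L_a)(\mathbf p_a-\mathbf c).$$

The number $\rho=\sum_a(v_a-L_a)$ is constant on $Q$, and applying $A$ gives $\rho A(\mathbf p_a-\mathbf c)=(0,1)$. So the points $\rho(\mathbf p_a-\mathbf c)$ belong to $\mathcal F$, and their convex hull contains $\mathcal F$. They must include all $n_+n_-+n$ vertices. $\blacksquare$

## 7 Rescaled SMO for solving SVM+

By Table 1, pairs suffice in the original $2n$ variables if each step may rescale the current point. We now show that all the rescalings can be postponed to the end, so that every iteration is an ordinary SMO step on one quadratic function. The device is the passage between a polytope and its cone, which also relates the nearest point problem to the hard-margin SVM [6].

Let $\mathcal K=\{\mathbf x\ge0:\sum_ly_l\alpha_l=0\}$, a domain with a single equality constraint. With $s=s(\mathbf x)$, and with $\mathbf w,\mathbf w^*$ the linear functions of $\mathbf x$ from Sec. 2, define

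$$G(\mathbf x)=4s-2s^2+s\sum_l\alpha_l-\tfrac12\|\mathbf w\|^2-\tfrac12\|\mathbf w^*\|^2 .$$

For $\mathbf p\in\mathcal F$ and $\sigma\ge0$ we have

$$(7.9)\qquad G(\sigma\mathbf p)=4\sigma-\sigma^2\,(2-D(\mathbf p)).$$

The maximum over $\sigma$ is $4/(2-D(\mathbf p))$, which increases with $D(\mathbf p)$. So normalizing the maximizers of $G$ on $\mathcal K$ gives exactly the solutions of SVM+. The function $G$ need not be concave.

Let $\mathcal U$ consist of the directions $\pm\mathbf f_k$ and the SMO directions $y_i\mathbf e_i-y_j\mathbf e_j$ for all $i\ne j$.

**Algorithm 1** Rescaled SMO.

**Input:** Training set, tolerance $\tau>0$.

1. Set $\alpha_l=0$ and $\beta_l=1/n$ for all $l$.
2. While some $\mathbf u\in\mathcal U$ is feasible for $\mathcal K$ at $\mathbf x$ and has $\nabla G(\mathbf x)^T\mathbf u>\tau$, pick any such $\mathbf u$. Move to the maximizer of $G$ on $\{\mathbf x+\lambda\mathbf u:\lambda\ge0\}\cap\mathcal K$.
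3. Output $\mathbf p=\mathbf x/s(\mathbf x)$.

Once the row sums of the privileged kernel matrix are computed, an iteration takes $O(n)$ operations and at most two columns of each kernel matrix.

The termination result for aSMO in [11] assumes a positive threshold on feasible step lengths. Algorithm 1 needs no such threshold, because the argument for ordinary SMO [5, 14] adapts to it.

THEOREM 7.1. *In exact arithmetic, for every training set, every $\tau>0$ and every choice of directions, Algorithm 1 stops after finitely many steps. Its output lies in $\mathcal F$ and satisfies $D(\mathbf p)\ge D^*-4\tau$.*

*Proof.* Consider the quadratic form $-2s(\mathbf u)^2+s(\mathbf u)\sum_{l\le n}u_l$. It equals $-2$ on $\pm\mathbf f_k$, $-4$ on $\pm(\mathbf e_i+\mathbf e_j)$, and $0$ on $\mathbf e_i-\mathbf e_j$. So $G$ is concave along each direction of $\mathcal U$, and strictly concave along those with an unbounded feasible ray. Hence each step is well defined, and a step of length $\lambda$ gains at least $\tau\lambda/2$.

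Initially $G=2$. By (7.9) and $D\le1$, every iterate satisfies $2\le G\le4s-s^2\le4$. In particular $s>1/2$.

Suppose that the run is infinite. The step lengths are summable, so the iterates converge, and the gradients converge to some $\bar{\mathbf g}$. A step that ends at the unconstrained maximum on its line has length bounded below by a positive constant. Therefore every sufficiently late step sets a positive variable to zero. Since $\mathcal U$ is finite, its direction also satisfies $\bar{\mathbf g}^T\mathbf u>0$.

Such a step either shrinks the support of $\mathbf x$, or moves all the mass of one coordinate to a coordinate with a larger value of $\bar{\mathbf g}$. In both cases the nonnegative integer

$$\sum_{l:\,x_l>0}\big(1+|\{l':\bar g_{l'}>\bar g_l\}|\big)$$

decreases. This cannot continue forever, so the algorithm stops.

Let $\mathbf x=s\mathbf p$ be the final iterate, let $\mathbf p^*$ be optimal, and put $\Delta=s(\mathbf p^*-\mathbf p)$. The numbers $y_l\Delta_l$, $l\le n$, sum to zero, so their positive parts can be paired with their negative parts. Treating the $\beta$-coordinates one at a time, we obtain $\Delta=\sum\lambda_{\mathbf u}\mathbf u$ with $\mathbf u\in\mathcal U$, $\lambda_{\mathbf u}>0$, and no cancellation in any coordinate.

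Since $\mathbf x+\Delta\ge0$, each of these directions is feasible at $\mathbf x$. Also $\sum\lambda_{\mathbf u}\le\|\Delta\|_1\le2s$. The stopping rule, (7.9) and the concavity of $D$ give

$$2s\tau\ \ge\ \nabla G(\mathbf x)^T\Delta\ =\ s^2\,\nabla D(\mathbf p)^T(\mathbf p^*-\mathbf p)\ \ge\ s^2\,(D^*-D(\mathbf p)).$$

Hence $D^*-D(\mathbf p)\le2\tau/s\le4\tau$. $\blacksquare$

## 8 Conclusions

We determined the tradeoff between working set size and number of variables for feature-independent linear reformulations of SVM+. For balanced classes, the three-variable working sets of [11] are optimal among all such reformulations of subquadratic size, even if only a constant fraction of the optimum is required. Rescaling removes the third variable without adding any new ones.

Our lower bounds concern the size of a formulation and the existence of stalling points. They do not bound running time, and they do not assert that a run from a particular initial point reaches a stalling point. We have not compared Algorithm 1 with aSMO experimentally.

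Two questions remain. Is $N_2(1)=(1+o(1))\,n_+n_-$ as both classes grow, as Theorem 6.1 suggests? And does Corollary 4.1 extend to combinations of $q\ge3$ vectors, so that $\Theta(m^{\lceil r/q\rceil})$ vectors are needed to represent all binary vectors of weight $r$?
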